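# The Label Complexity of Active Two-Sample Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

In active two-sample testing, an analyst sees $N$ unlabeled features, queries the group labels of $n$ of them, and decides whether the two groups have the same distribution. We determine the minimax rate of this problem, up to constants, for all pool sizes and label budgets. Suppose that the class probability is $\beta$-Hölder on $[0,1]^d$ and that the unknown feature density is bounded above and below. Then the smallest detectable $L^p$ difference is of order

$$\max\Big\{\sqrt{\ell/n},\ \ \min\big\{n^{-1/4},\,(nN)^{-\beta/(4\beta+d)}\big\},\ \ N^{-2\beta/(4\beta+d)}\Big\},$$

where $\ell=1$ for $1\le p<2$ and $\ell=\log n$ for $p=2$. Random labeling achieves only $n^{-2\beta/(4\beta+d)}$. The curse of dimensionality can therefore be paid for with unlabeled data, and the exponent of the label complexity stays between 2 and 4 in every dimension. We also construct an anytime-valid test that needs no assumption on smoothness, dimension or class balance. Given a large enough pool, it rejects after $O(I^{-1}\log(1/I))$ labels, where $I$ is the mutual information between feature and label. This order is optimal.

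## 1 Introduction

A two-sample test asks whether two groups of measurements come from one distribution. Equivalently, it asks whether a feature is independent of the binary label recording its group. In some studies features are abundant and labels are expensive. Cognitive scores, for instance, can be collected remotely, whereas amyloid status requires a brain scan.

Li et al. (2022, 2024) introduced active two-sample testing for such studies. Their tests train a classifier and query the features with the most extreme predicted class probabilities. Li et al. (2024) prove anytime validity and express the gain in power through mutual information. Their power guarantees either assume that the classifier converges or depend on its approximation error. They do not count the labels needed to train it, and they are not accompanied by lower bounds on the cost of other tests. **This paper answers the question that remains: how many labels does active two-sample testing need, and how does this number depend on the unlabeled pool?**

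The optimal tests turn out not to learn a classifier. They label groups of nearby features. Under the alternative, labels within a group agree more often than chance predicts, and this can be detected without locating most of the difference. A larger pool supplies larger groups.

Our main contributions are the following.

- We find the minimax separation rate as a function of both $n$ and $N$, for every smoothness and dimension, with no logarithmic gap (Theorem 5.1). The lower bounds apply to all adaptive query schemes.
- We determine the value of label feedback. For $p<2$, which includes total variation, all queries can be chosen before any label is seen. For $p=2$, feedback improves exactly one term of the rate, by one logarithmic factor in the number of labels.
- We give an anytime-valid test whose label count is bounded through mutual information alone (Theorem 5.3), and we prove that the bound is optimal (Theorem 5.4).

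## 2 Related Works

The passive rate $n^{-2\beta/(4\beta+d)}$ goes back to Ingster (1987). Arias-Castro et al. (2018) treat multivariate two-sample testing with histograms, and our Lemma B.1 is a version of the approximation argument used in that literature. Passive sequential tests include those of Lhéritier and Cazals (2018) and Shekhar and Ramdas (2024). Li et al. (2025) survey the setting with costly labels. Hsu and Shekhar (2025) study a different active problem, in which the analyst chooses among data sources.

Balcan et al. (2012) label nearby pairs from a pool to test properties of Boolean functions. The work closest to ours is Black and Ye (2025). They test a distribution on $K$ symbols from contaminated samples, using queries that reveal whether a sample is genuine. By querying collisions they obtain tight sample–query tradeoffs for pools smaller than $K$. For pools of size $\tilde O(K/\varepsilon^2)$ and a fixed contamination level, they use $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ queries. We also query collisions. Their null hypothesis leaves the contamination arbitrary, so their lower bounds concern a different problem.

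With an unlimited pool, a small region behaves like a coin that can be tossed repeatedly. This links our problem to testing collections of distributions (Levi et al., 2013, 2014) and to finding a biased coin (Chandrasekaran and Karp, 2014; Jamieson et al., 2016). For two types of coins, Jamieson et al. show that a fixed number of tosses per coin loses a logarithmic factor, and they adapt to unknown parameters at a logarithmic cost. We borrow the early abandonment of unpromising coins from this work.

Several other ingredients are classical. Spreading effort across signal strengths is Levin's work investment strategy (see Goldreich, 2014). Discordant pairs appear in Wald (1947), and Poissonized collision statistics in Chan et al. (2014). Hiding signal behind heavier cells follows Batu et al. (2013).

To our knowledge, the minimax rate of pool-based active two-sample testing was not previously known, and neither was a label bound depending only on mutual information.

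## 3 Problem Statement and Preliminaries

### 3.1 Notations

Let $(S,Z)$ be a feature and its label in $\{0,1\}$. Write $\eta(s)=P(Z=1\mid S=s)$ and $\pi=P(Z=1)$. The null hypothesis $H_0$ states that $\eta(S)=\pi$ almost surely. We measure departures from it by

$$\|\eta-\pi\|_p=\big(E|\eta(S)-\pi|^p\big)^{1/p},\qquad I=I(S;Z)=E\,\mathrm{kl}(\eta(S),\pi),$$

where $\mathrm{kl}$ is the Bernoulli Kullback–Leibler divergence. The norm $\|\eta-\pi\|_1$ is $2\pi(1-\pi)$ times the total variation distance between the groups. The $L^2$ norm satisfies

$$2\|\eta-\pi\|_2^2\le I\le \frac{\|\eta-\pi\|_2^2}{\pi(1-\pi)}.$$

A *sign* is a $\pm1$ random variable, and its *bias* is its mean. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the fixed parameters of a statement, but never on $n$, $N$ or $\varepsilon$. The symbol $\asymp$ denotes equality up to such constants.

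### 3.2 The problem

> **Active two-sample testing.** The pairs $(S_j,Z_j)$, $j\le N$, are i.i.d. The analyst sees all features and queries at most $n$ labels. Each query may depend on the features, the earlier answers and private randomness. Each pool point has one label, so repeating a query gives nothing new. The analyst then rejects or retains $H_0$.

A test is *one-shot* if it chooses all queries before seeing any label. It is *passive* if it queries a uniformly random subset.

### 3.3 Evaluation metrics

A test has *level* $\alpha$ if its rejection probability is at most $\alpha$ under every null distribution, whatever the feature law and the prior $\pi$.

Fix $\beta,L>0$ and $B>1$, and put $r=\lceil\beta\rceil-1$. Let $\mathcal F_p(\varepsilon)$ consist of the distributions satisfying three conditions.

- The feature $S$ has a density on $[0,1]^d$ with values in $[1/B,B]$.
- The function $\eta$ is $r$ times continuously differentiable, and its partial derivatives of order $r$ are $(\beta-r)$-Hölder with constant $L$.
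- The separation satisfies $\|\eta-\pi\|_p\ge\varepsilon$.

The *minimax separation* $\varepsilon^*(n,N)$ is the infimum of the $\varepsilon$ for which some level-$\alpha$ test has power at least $1-\gamma$ throughout $\mathcal F_p(\varepsilon)$. We assume $\alpha,\gamma>0$ and $\alpha+\gamma<1$.

## 4 A Sequential Statistic for One Cell

Both of our tests convert the labels in a cell of a partition into signs that are fair under $H_0$. They examine these signs with the following routine. Fix $\delta\in(0,1)$, and choose $b\ge5$ such that $\sum_{j\ge0}2\exp(-b^24^j/2)\le\delta$.

> **A probe with threshold $h\in(0,1]$ and weight $w\in(0,1]$.** At stage $k=0,1,\dots$, read $m_k=4^k\lceil16b^2/h^2\rceil$ new signs, and let $\bar X_k$ be their average. If $|\bar X_k|<h/2+b/\sqrt{m_k}$, the probe *fails* and stops. Otherwise it *reports* the value $\exp(-4^k)/w$ and continues.

**Lemma 4.1.** *Suppose the signs are i.i.d. with bias $\theta$. The following hold with $C$ depending only on $\delta$.*

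*(a) Within $D(h,w)=\lceil Ch^{-2}\log(e/(\alpha w))\rceil$ signs, the probe either fails or reports a value at most $\alpha$.*

*(b) If $\theta=0$, the probability that it ever reports a value at most $\alpha$ is at most $\alpha w$.*

*(c) If $|\theta|\ge h$, the probability that it ever fails is at most $\delta$.*

*(d) Let the waste $W$ be the number of signs read if the probe fails, and $0$ if it never fails. Then $EW\le C/h^2$ for every $\theta$.*

Part (d) covers biases close to the threshold, and its bound involves neither $\alpha$ nor $w$. As a result, a test running many probes pays the multiplicity correction only for the one that succeeds.

## 5 Optimal Active Two-Sample Testing

This section presents the minimax test and its rate, followed by the anytime-valid test and its optimality. Both tests split the pool into *anchor*, *working* and *reference* lists of $M=\lfloor N/3\rfloor$ points each. All proofs are in the appendices.

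### 5.1 A test for a finite pool

> **Algorithm 1.** The inputs are a partition of $[0,1]^d$ into $K$ equal cubes, a target $\varepsilon_0$, and the budget $n$. The constants $A$ and $F$ are fixed in Appendix B.
>
> 1. **Signs.** Draw $M'\sim\mathrm{Poisson}(M/2)$. If $M'>M$, retain $H_0$. Otherwise keep the first $M'$ working points, and let $M_a$ be their number in cell $a$. The sign $X_j$ of working point $j$ is its label minus the label of reference point $j$, with a zero replaced by an independent fair sign. A sign costs two labels when first read, and is then stored.
> 2. **Probes.** For $i=1,\dots,\lfloor A\varepsilon_0^{-p}\rfloor$, put
> $$h_i=\varepsilon_0(i/A)^{1/p},\qquad w_i=\frac1{2i(i+1)},\qquad D_i=D(h_i,w_i).$$
> If the cell $a$ of anchor $i$ has $M_a\ge D_i$, run a probe $(h_i,w_i)$ on its signs, starting from the first. Reject as soon as a report is at most $\alpha$.
> 3. **Collisions.** Select each cell independently with probability $f=FK/(N^2\varepsilon_0^4)$. Read all signs in the selected cells that have $M_a\ge2$. Compute
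> $$U=\sum_{a\text{ selected}}\ \sum_{j\ne j'\text{ in }a}X_jX_{j'},\qquad \hat V=\sum_{a\text{ selected}}M_a(M_a-1).$$
> Reject if $U>(4\hat V/\alpha)^{1/2}$.
> 4. Retain $H_0$ if neither step rejects, or as soon as the budget would be exceeded.

The probes find differences concentrated in a few cells. The collision step accumulates differences that are too weak to be seen in any one cell.

### 5.2 The minimax rate

**Theorem 5.1.** *Fix $d,\beta,L,B,\alpha,\gamma$ and $p\in[1,2]$. There is an $n_0$ such that, for all $N\ge n\ge n_0$,*

$$\varepsilon^*(n,N)\asymp R(n,N):=\max\Big\{\sqrt{\ell/n},\ \min\big\{n^{-1/4},(nN)^{-\frac{\beta}{4\beta+d}}\big\},\ N^{-\frac{2\beta}{4\beta+d}}\Big\},\tag{1}$$

*where $\ell=1$ if $p<2$ and $\ell=\log n$ if $p=2$. Algorithm 1 attains this rate.*

*If only one-shot tests are allowed, the minimax separation is again given by (1), with $\ell=1$ if $p<2$ and $\ell=\log^2n$ if $p=2$.*

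To read (1) as a label complexity, put $K=\varepsilon^{-d/\beta}$. Passive testing needs order $\sqrt K/\varepsilon^2$ labels. A pool much smaller than this is insufficient even when fully labeled. For pools with $N\ge C\sqrt K/\varepsilon^2$ there are three regimes.

| Pool size | Order of labels necessary and sufficient ($p<2$) |
|---|---|
| $N\le K$ | $\varepsilon^{-4}$ |
| $K\le N\le K/\varepsilon^2$ | $K/(N\varepsilon^4)$ |
| $N\ge K/\varepsilon^2$ | $\varepsilon^{-2}$ |

For $p=2$, add $\varepsilon^{-2}\log(1/\varepsilon)$ to each entry. We note three consequences.

- If labeling the whole pool detects separation $\varepsilon$, then $O(\varepsilon^{-4})$ labels from the same pool detect separation $C\varepsilon$. For Lipschitz $\eta$ in dimension 20, the label count falls from order $\varepsilon^{-12}$ to $\varepsilon^{-4}$.
- In the middle regime, the rate is that of a fully labeled sample of size $\sqrt{nN}$.
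- For $p<2$, no use of earlier labels, including training a classifier, improves the minimax rate over one-shot selection.

The table has a simple informal explanation. A group of $m$ signs with bias $\pm\varepsilon$ contains about $m^2$ pairs with correlation $\varepsilon^2$. So $n$ labels in groups of size $m\le\varepsilon^{-2}$ give a squared signal-to-noise ratio of about $nm\varepsilon^4$. The pool offers groups of size about $\max\{2,N/K\}$.

Algorithm 1 uses the smoothness and the budget. A sequential version needs neither, at a logarithmic cost.

**Corollary 5.2.** *There is a level-$\alpha$ sequential test, depending only on $N,d,B,\alpha,\gamma$, with the following property. For all $\beta,L$, $p\in[1,2]$ and $N\ge n\ge n_0$, it rejects within $n$ queries with probability at least $1-\gamma$ throughout $\mathcal F_p(CR(n,N)\log^3N)$.*

### 5.3 An anytime-valid test without assumptions

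Now let the feature space be arbitrary. Fix a measurable partition $\mathcal P$ with $K$ cells, and let $I_{\mathcal P}$ be the mutual information between $Z$ and the cell containing $S$.

> **Algorithm 2.** For rounds $r=1,2,\dots$ and for $i=1,\dots,2^r$, do the following.
>
> 1. Draw $z$ uniformly from $\{0,1\}$. Query unused anchor points until one has label $z$. Let $a$ be its cell.
> 2. Run a probe until it fails, with
> $$h_{r,i}^2=\min\{1/4,\ ri2^{-r}\},\qquad w_{r,i}=\frac1{r(r+1)\,i(i+1)}.$$
> To produce each sign, query an unused working point in $a$ and an unused reference point. Repeat until their labels differ, and return the working label minus the reference label.
>
> Points are taken in list order, and the algorithm halts if a required point is unavailable. The $p$-value $\mathsf p_t$ is the minimum of $1$ and all values reported within the first $t$ queries.

**Theorem 5.3.** *Under $H_0$, $P(\exists t:\mathsf p_t\le\alpha)\le\alpha$ for every $\alpha\in(0,1)$. Moreover, with $\delta=\gamma/5$, there is a constant $C$ depending only on $\gamma$ such that*

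$$I_{\mathcal P}>0,\qquad n\ge C\log(e/\alpha)\,\frac{\log(e/I_{\mathcal P})}{I_{\mathcal P}},\qquad N\ge CKn^2$$

*together imply $P(\mathsf p_n\le\alpha)\ge1-\gamma$.*

The number of cells affects only the pool size. On $\mathbb R^d$, or on any countably generated space, take nested partitions $\mathcal P_N$ that generate the $\sigma$-field and have $o(N)$ cells. Martingale convergence gives $I_{\mathcal P_N}\to I$. Hence **every distribution with $I>0$ is detected within $C\log(e/\alpha)\log(e/I)/I$ labels, with probability at least $1-\gamma$, once the pool is large enough.** The constant is the same for all feature spaces and all class priors.

### 5.4 Mutual information is the limit

**Theorem 5.4.** *The following hold for every pool size, with $S$ uniform on $[0,1]$.*

*(a) Let $G$ be any law on $[0,1]$ with mean $\pi\in(0,1)$, and put $I=\int\mathrm{kl}(x,\pi)\,dG(x)$. Every level-$\alpha$ test using $n$ labels has power at most $\alpha+2(nI)^{1/3}$ against some distribution with $\eta(S)\sim G$.*

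*(b) Let $\iota>0$ be sufficiently small, and let $n\le c\log(1/\iota)/\iota$. Every level-$\alpha$ test using $n$ labels has power below $1-\gamma$ against some distribution with $I\ge\iota$.*

Thus, for fixed error probabilities, Algorithm 2 is within one logarithmic factor of optimal for every law of $\eta(S)$. No bound in terms of $I$ alone can remove that factor.

Li et al. (2024) show that a converged bimodal query collects evidence at a rate that can greatly exceed $I$. Part (a) shows that order $1/I$ labels must still be spent when the location of the informative regions is unknown.

## 6 Conclusion

We have determined the minimax tradeoff between unlabeled features and queried labels in two-sample testing, and the optimal label complexity in terms of mutual information. The polynomial savings over passive testing come from labeling nearby features together. The results are theoretical and the constants are not optimized. Those in Theorem 5.1 depend on the dimension. The exact cost of adapting to $\beta$, and the sharp finite-pool rate without density bounds, remain open.

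## A Proof of Lemma 4.1

Put $u_k=b/\sqrt{m_k}$, so that $u_k=2^{-k}u_0$ and $u_0\le h/4$. The stages are independent, and Hoeffding's inequality gives $P(|\bar X_k-\theta|\ge x)\le2\exp(-m_kx^2/2)$.

**Parts (a) and (b).** Let $k^*$ be the least $k\ge0$ with $4^k\ge\log(1/(\alpha w))$. A report at most $\alpha$ first occurs when stage $k^*$ is passed. The stages up to $k^*$ use at most $2m_04^{k^*}$ signs, which proves (a). If $\theta=0$, stage $k$ is passed with probability at most $2\exp(-m_kh^2/8)\le\exp(-4^k)$. Taking $k=k^*$ proves (b).

**Part (c).** Put $g=|\theta|-h/2$ and $k_0=\min\{k:g\ge2u_k\}$, with $k_0=\infty$ if $g\le0$. Failure at stage $k_0+j$ forces $|\bar X_{k_0+j}-\theta|\ge u_{k_0}$. Given that this stage is reached, failure there has probability at most

$$2\exp(-b^24^j/2).\tag{2}$$

If $|\theta|\ge h$ then $k_0=0$, and summing (2) proves (c).

**Part (d).** If $k\le k_0-3$, then $g<2u_{k+2}=u_k/2$. Passing stage $k$ then forces $|\bar X_k-\theta|\ge u_k/2$, which has probability at most $2e^{-b^2/8}\le1/8$. Hence every stage $k$ is reached with probability at most $64\cdot8^{-\min(k,k_0)}$. Failure at stage $k$ wastes at most $2m_04^k$ signs. Together with (2), this gives

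$$EW\le128\,m_0\Big(\sum_{k<k_0}2^{-k}+2^{-k_0}\sum_{j\ge0}2\cdot4^je^{-b^24^j/2}\Big)\le\frac C{h^2}.\qquad\blacksquare$$

## B Proof of the Upper Bound in Theorem 5.1 and Its Preliminaries

For a cell $a$, write $\mu_a=P(S\in a)$ and $\theta_a=P(Z=1\mid S\in a)-\pi$.

### B.1 Cell averages retain the signal

**Lemma B.1.** *For each $\varepsilon\in(0,1]$ there are a dyadic grid with $K\asymp\varepsilon^{-d/\beta}$ cubes and a power of two $\varepsilon_0\asymp\varepsilon$, with $\varepsilon_0\le1$, such that $\sum_a\mu_a|\theta_a|^p\ge2\varepsilon_0^p$ throughout $\mathcal F_p(\varepsilon)$.*

*Proof.* Start with cubes $Q$ of side $1/k$. On each $Q$, the function $\eta-\pi$ is within $e_k=Ck^{-\beta}$ of a Taylor polynomial $T_Q$ of degree $\lceil\beta\rceil-1$. Put $m_Q=\max_Q|T_Q|$. Equivalence of norms on polynomials of fixed degree gives $|\nabla T_Q|\le Ckm_Q$ on $Q$.

Divide each $Q$ into $J^d$ equal cells. Here $J=J(\beta,d)$ is a power of two so large that $T_Q$ oscillates by at most $m_Q/2$ on each cell. On a cell $a(Q)$ containing a maximizer of $|T_Q|$, the polynomial has constant sign and magnitude at least $m_Q/2$. Hence $|\theta_{a(Q)}|\ge m_Q/2-e_k$, and so

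$$\sup_Q|\eta-\pi|\le2|\theta_{a(Q)}|+3e_k.$$

The density bounds give $P(S\in Q)\le B^2J^d\mu_{a(Q)}$. By Minkowski's inequality,

$$\varepsilon\le2B^2J^d\Big(\sum_a\mu_a|\theta_a|^p\Big)^{1/p}+3e_k.$$

Choose a power of two $k\asymp\varepsilon^{-1/\beta}$ with $3e_k\le\varepsilon/2$. $\blacksquare$

### B.2 Proof of the upper bound

Let $\varepsilon=C_*R(n,N)$. We may assume $\varepsilon\le1$, since otherwise the class is empty. Take the grid and $\varepsilon_0$ from Lemma B.1, and put $\delta=\gamma/10$. The constants $A,A',F,C_*$ are chosen large, in that order. By (1), a large $C_*$ ensures $f\le1$ and $A\varepsilon_0^{-p}\le M$, so the algorithm is well defined.

We analyze the algorithm with unlimited working and reference lists and without the budget. Restoring these restrictions cannot increase the Type I error. It lowers the power by at most $P(M'>M)\le2/M\le\delta$ plus the probability of exceeding the budget.

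The counts $M_a$ are independent Poisson variables with means $\lambda_a=M\mu_a/2$. Given the counts, the signs are independent, and those in cell $a$ have bias $\theta_a$. The anchors are independent of the counts and signs.

**Type I error.** Under any null distribution, the signs are fair and independent of all features. By Lemma 4.1(b), the probes reject with probability at most $\alpha\sum_iw_i\le\alpha/2$. Given the counts and the selection, $U$ has mean $0$ and variance $2\hat V$. By Chebyshev's inequality, the collision step rejects with probability at most $\alpha/2$.

**Strong and weak cells.** We have $D_i\le Ch_i^{-2}\log(ei)$, and $i^{-1/p}\log(ei)$ is bounded. So there is a constant $A'\ge4/\delta$ such that, for all $i$,

$$h_iD_i\le\frac{A'}{4\varepsilon_0},\qquad D_i\le\frac C{\varepsilon_0^2}.\tag{3}$$

Put $\nu_a=\lambda_a\theta_a$. Call a cell *strong* if $|\nu_a|\ge A'/\varepsilon_0$, and *weak* otherwise. By Lemma B.1, one of these two types contributes at least $\varepsilon_0^p$ to $\sum_a\mu_a|\theta_a|^p$.

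**Power when the strong cells contribute.** Call anchor $i$ *good* if its cell $a$ is strong and $h_i\le|\theta_a|\le2h_i$. Put $x_a=A|\theta_a|^p/\varepsilon_0^p$. The two inequalities hold for every positive integer $i\in[x_a/2,x_a]$, and there are at least $x_a/2-1$ such integers. The expected number of good anchors is therefore at least $A/2-1$. The anchors are independent, so for large $A$ a good anchor exists with probability at least $1-e^{1-A/2}\ge1-\delta$.

Consider the first good anchor $i$, with cell $a$. By (3), $\lambda_a\ge A'/(2\varepsilon_0h_i)\ge2D_i$. Also $\lambda_a\ge A'$, so Chebyshev's inequality gives $P(M_a<D_i)\le4/\lambda_a\le\delta$. By Lemma 4.1(a) and (c), the test rejects at or before this probe with probability at least $1-3\delta$.

**Power when the weak cells contribute.** Jensen's inequality gives $\sum_{a\text{ weak}}\mu_a\theta_a^2\ge\varepsilon_0^2$. Define

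$$V=\sum_{a\text{ selected}}\lambda_a^2,\qquad \Gamma=\sum_{a\text{ selected}}\nu_a^2,$$

and let $\Gamma'\le\Gamma$ be the contribution of the weak cells to $\Gamma$. Since $1/(BK)\le\mu_a\le B/K$,

$$EV=E\hat V\le CF\varepsilon_0^{-4},\qquad E\Gamma'\ge cF\varepsilon_0^{-2},\qquad \operatorname{Var}\Gamma'\le(A'/\varepsilon_0)^2E\Gamma'.$$

The constants $c,C$ in this step do not depend on $F$. For large $F$, Chebyshev's inequality gives $\Gamma\ge cF\varepsilon_0^{-2}/2$ with probability at least $1-\delta$. Applying Markov's inequality to $V$ and $\hat V$, we find that with probability at least $1-3\delta$,

$$\Gamma>0,\qquad V\le C\Gamma^2/F,\qquad \hat V\le C\Gamma^2/F.\tag{4}$$

Write $(m)_j$ for the falling factorial. Given $M_a=m$, the contribution of a selected cell $a$ to $U$ has mean $(m)_2\theta_a^2$ and second moment $2(m)_2+4(m)_3\theta_a^2+(m)_4\theta_a^4$. Since $E(M_a)_j=\lambda_a^j$, conditionally on the selection alone,

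$$EU=\Gamma,\qquad\operatorname{Var}U=\sum_{a\text{ selected}}(2\lambda_a^2+4\lambda_a\nu_a^2)\le2V+4\sqrt V\,\Gamma.$$

For selections satisfying the first two conditions of (4), this variance is at most $C\Gamma^2/\sqrt F$. For large $F$, we then have $U\ge\Gamma/2$ with conditional probability at least $1-\delta$. The third condition gives $(4\hat V/\alpha)^{1/2}<\Gamma/2$. The test therefore rejects with probability at least $1-4\delta$.

**Number of labels.** Extend the signs of each cell to an infinite i.i.d. sequence, and let $W_i$ be the waste of probe $i$ on this sequence. Every probe that is run fails, except possibly the last. So Step 2 reads at most $\sum_iW_i+\max_iD_i$ signs. By Lemma 4.1(d) and (3), the expectation is at most

$$C\varepsilon^{-2}\sum_{i\le A\varepsilon_0^{-p}}i^{-2/p}\le C\ell\,\varepsilon^{-2}.$$

Here we used $\varepsilon\ge n^{-1/2}$. No independence between probes is needed.

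The expected number of signs read in Step 3 is at most

$$f\sum_a\lambda_a(1-e^{-\lambda_a})\le CfN\min\{1,N/K\}\le C\varepsilon^{-4}\min\{K/N,1\}.$$

By (1), the expected total number of labels is at most $\delta n$ when $C_*$ is large. The budget is thus exceeded with probability at most $\delta$, and the power is at least $1-6\delta\ge1-\gamma$.

**One-shot version.** Read in advance the first $D_i$ signs for every probe that is not skipped, together with all signs needed in Step 3. If this would exceed the budget, retain $H_0$. These choices do not depend on any label. The cost of Step 2 becomes at most

$$2\sum_iD_i\le C\varepsilon^{-2}\sum_{i\le A\varepsilon_0^{-p}}i^{-2/p}\log(ei).$$

This is $O(\varepsilon^{-2})$ for $p<2$ and $O(\varepsilon^{-2}\log^2n)$ for $p=2$. The rest of the proof is unchanged. $\blacksquare$

### B.3 Proof of Corollary 5.2

Use Algorithm 1 with $p=2$ and both error probabilities equal to $1/4$. This suffices because $\mathcal F_p(\varepsilon)\subseteq\mathcal F_2(\varepsilon)$. The constants $A$ and $F$ do not depend on $\beta$ or $L$. The algorithm is therefore specified by its grid, its target and its budget. There are $O(\log^3N)$ dyadic choices of these for which it is well defined.

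Run each choice on $m=O(\log\log N)$ disjoint subpools and take the majority decision. By Hoeffding's inequality, $m$ can be chosen so that each error probability is at most $\min\{\alpha,\gamma\}$ divided by the number of choices. Let the choices take turns making queries, and reject when any majority rejects. The level is at most $\alpha$.

After $n$ queries, all choices with budget at most $n'=cn/\log^4N$ have finished. The rate (1) for $p=2$ at $(n',N/m)$ is at most $CR(n,N)\log^3N$, so one of these choices has the required power. If $n'$ is too small for Theorem 5.1 to apply, then $n\le C\log^4N$, and the class in the corollary is empty once its constant is large. $\blacksquare$

## C Proof of the Lower Bound in Theorem 5.1 and Its Preliminaries

### C.1 Reduction to coins

Fix a nonzero smooth function $\psi$, compactly supported in $(0,1)^d$, with $\int\psi=0$ and $|\psi|\le1$. Partition $[0,1]^d$ into $K=k^d$ equal cubes, and let $\psi_a$ be $\psi$ with its argument rescaled to cube $a$. For $\xi_a\in\{-1,0,1\}$ and $h\le1/2$, put

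$$\eta=\frac12+\frac h2\sum_a\xi_a\psi_a.$$

The supports are disjoint, so $\eta$ meets the Hölder condition whenever $h\le c_0k^{-\beta}$, for a constant $c_0>0$. Call cube $a$ *active* if $\xi_a\ne0$. If the feature density is constant on each cube, then $\pi=1/2$ and

$$\|\eta-\pi\|_p^p=(h/2)^p\,\|\psi\|_p^p\;P(S\text{ lies in an active cube}),\tag{5}$$

where $\|\psi\|_p$ is the Lebesgue norm.

For a point $S_j$ in cube $a$, represent $2Z_j-1$ as $\sigma_jX_j$. Here $\sigma_j$ and $X_j$ are conditionally independent signs with biases $\psi_a(S_j)$ and $h\xi_a$. We give the test all the $\sigma_j$ and let a query reveal $X_j$. This can only help the test. Each cube is now a coin with bias $h\xi_a$.

Call the features, the $\sigma_j$ and the private randomness the *side information*. Let $Q$ be the law of everything the test observes under a prior on alternatives. Let $P_0$ be the law with the same side information and fair $X_j$, which is a mixture of null distributions. In each construction below, the prior gives probability $1-o(1)$ to the relevant class. It therefore suffices to show that $\mathrm{TV}(P_0,Q)\le(1-\alpha-\gamma)/2$. All $o(1)$ terms are uniform in $N\ge n$.

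We use three facts.

First, suppose the parameters of different cubes are independent given the side information. Then they remain independent given the answers, because the likelihood factorizes over cubes.

Second, let $m_t$ be the bias of the $t$-th answer under $Q$, given the past. Since $-\frac12\log(1-m^2)\le m^2$ for $|m|\le1/2$, the chain rule gives

$$\mathrm{KL}(P_0\|Q)\le E_0\sum_tm_t^2.\tag{6}$$

Third, let $T_a$ be the number of queries in cube $a$. Let $Y_a(t)$ be the sum of its first $t$ answers, and put $Y_a^*=\max_{t\le T_a}|Y_a(t)|$. Under $P_0$, the current sum in cube $a$ is a martingale in the filtration of the test, with total quadratic variation $T_a$. Doob's inequality gives, conditionally on the side information,

$$E_0(Y_a^*)^2\le4E_0T_a.\tag{7}$$

As a first application, take uniform features, $k=1$, $\xi_1=1$ and $h=cn^{-1/2}$. Then (6) is at most $c^2$. Pinsker's inequality and (5) give $\varepsilon^*\ge c'n^{-1/2}$. This is the first term of (1) when $p<2$.

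### C.2 The two terms involving the pool size

A test might seek out cubes that happen to contain many pool points. We choose a prior under which such cubes are probably inactive.

**The prior.** For small $h$, put $k=\lfloor(c_0/h)^{1/\beta}\rfloor$, so that $K\asymp h^{-d/\beta}$. Independently for each cube, draw

$$(\omega_a,\xi_a)=(B,0),\ (1,1),\ (1,-1)\quad\text{with probabilities}\quad\tfrac12,\ \tfrac14,\ \tfrac14.$$

Let the feature density be proportional to $\omega_a$ on cube $a$. Its values lie in $[1/B,B]$. With probability $1-o(1)$ as $h\to0$, at least a third of the cubes are active. In that case (5) gives $\|\eta-\pi\|_p\ge ch$.

Replace the pool by a Poisson process with $M_a\sim\mathrm{Poisson}(\lambda\omega_a)$ uniform points in cube $a$, where $\lambda=2N/K$. With probability at least $1-2/N$ there are at least $N$ points. Then $N$ of them, chosen in random order, form an i.i.d. pool. So it suffices to prove the bound in the Poisson model.

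**The predictive bias.** Given the side information, the cubes are independent, and cube $a$ is active with odds

$$o_a=e^{(B-1)\lambda}B^{-M_a}.$$

Put $\kappa=\operatorname{artanh}h\le2h$, and take $h$ small enough that $\kappa\le\frac12\log B$. Suppose cube $a$ has given $t$ answers with sum $y$. The likelihood ratio of $\xi_a=\pm1$ against $\xi_a=0$ is $\varphi e^{\pm\kappa y}$, where $\varphi=(1-h^2)^{t/2}\le1$. The next answer from this cube therefore has bias

$$m=h\tanh(\kappa y)\,\frac{o_a\varphi\cosh(\kappa y)}{1+o_a\varphi\cosh(\kappa y)}.$$

Since $|y|\le M_a$, we have $\cosh(\kappa y)\le B^{M_a/2}$. Hence

$$|m|\le2h^2|y|\,g_a,\qquad\text{where } g_a=\min\{1,\ e^{(B-1)\lambda}B^{-M_a/2}\}.$$

If $M_a\ge4(B-1)\lambda/\log B$, then $g_a^2\le B^{-M_a/2}$. So for every value of $M_a$,

$$M_ag_a^2\le C(1+\lambda).\tag{8}$$

**Two bounds on the divergence.** By (6),

$$\mathrm{KL}(P_0\|Q)\le4h^4\,E_0\sum_ag_a^2\sum_{t<T_a}Y_a(t)^2.\tag{9}$$

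The inner sum is at most $M_a(Y_a^*)^2$. Using (7), (8) and $\sum_aT_a\le n$, we bound (9) by $Ch^4n(1+\lambda)$.

Alternatively, extend the inner sum to all $t<M_a$ by tossing the coin further. Its conditional mean is then $M_a(M_a-1)/2$, which bounds (9) by $Ch^4K\lambda^2$. Combining the two bounds,

$$\mathrm{KL}(P_0\|Q)\le C\min\big\{nh^4+nNh^{4+d/\beta},\ \ N^2h^{4+d/\beta}\big\}.$$

Take $h$ to be a small constant times the larger of the last two terms of (1). The divergence is then as small as required, and Pinsker's inequality proves the lower bound for both terms.

For a passive test, the $T_a$ do not depend on the answers, and $E\sum_aT_a(T_a-1)\le Bn^2/K$. Then (9) is at most $Cn^2h^{4+d/\beta}$. This recovers the passive lower bound $cn^{-2\beta/(4\beta+d)}$ for every $N$.

### C.3 The logarithmic factors for $p=2$

**Lemma C.1.** *For sufficiently small $\varepsilon$, there is a finite subset of $\mathcal F_2(\varepsilon)$, not depending on $N$, with the following property. If $n\le c\varepsilon^{-2}\log(1/\varepsilon)$, no level-$\alpha$ test has power at least $1-\gamma$ throughout this subset. For one-shot tests, the same holds if $n\le c\varepsilon^{-2}\log^2(1/\varepsilon)$.*

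*Proof.* Use uniform features. Fix $\zeta\in(0,1/2)$ with $(1-2\zeta)d/\beta>4\zeta$. Let $\mathcal H$ be the set of powers of two in $[\varepsilon^{1-\zeta},\varepsilon^{1-2\zeta}]$, so that $J=|\mathcal H|\asymp\log(1/\varepsilon)$. Use one grid, with $k=\lfloor(c_0\varepsilon^{2\zeta-1})^{1/\beta}\rfloor$, for all $h\in\mathcal H$.

Given $h$, let the $\xi_a$ be independent Bernoulli variables with mean

$$\rho=\frac{8\varepsilon^2}{h^2\|\psi\|_2^2}\in[c\varepsilon^{4\zeta},\,C\varepsilon^{2\zeta}].$$

Since $K\rho\to\infty$, at least $K\rho/2$ cubes are active with probability $1-o(1)$. By (5), the distribution then lies in $\mathcal F_2(\varepsilon)$. Under either bound on $n$,

$$n\rho^2h^2\le C\varepsilon^{2\zeta}\log^2(1/\varepsilon).\tag{10}$$

The law $P_0$ does not depend on $h$. We may therefore choose $h$ according to the test's behavior under $P_0$.

**General tests.** Let $H_h$ count the cubes whose running sum reaches the integer $1/h$. Summing a geometric series and using (7),

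$$\sum_{h\in\mathcal H}h^{-2}E_0H_h\le\tfrac43\sum_aE_0(Y_a^*)^2\le6n.$$

So some $h\in\mathcal H$ satisfies $\rho E_0H_h\le v$, where $v=Cn\varepsilon^2/J$. Fix this $h$.

Define $Q'$ like $Q$, except that each coin becomes permanently fair once its running sum reaches $1/h$. Under $Q'$, the likelihood ratio of active against inactive for one cube is the product of $1+hX_j$ over its answers up to that time. Since $1+x\le e^x$, this product is at most $e$. The posterior probability that a given cube is active is therefore always at most $e\rho/(1-\rho)\le3\rho$. By (6) and (10),

$$\mathrm{KL}(P_0\|Q')\le9n\rho^2h^2=o(1).$$

The laws $Q$ and $Q'$ can be coupled to agree until an active cube reaches $1/h$. Under $Q'$, each cube reaching this level is active with conditional probability at most $3\rho$ at that moment. A union bound over the first $\lfloor x\rfloor$ such cubes gives, for any $x>0$,

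$$\mathrm{TV}(Q,Q')\le3\rho x+Q'(H_h>x)\le3\rho x+\frac{E_0H_h}x+o(1).$$

Taking $x=\sqrt v/\rho$ yields $\mathrm{TV}(P_0,Q)\le4\sqrt v+o(1)$. This is small enough when the constant in the bound on $n$ is small.

**One-shot tests.** Now the $T_a$ are functions of the side information, so they are independent of $\xi$. Put $u=\zeta\log(1/\varepsilon)$, and let $H_h$ count the cubes with $T_a\ge u/h^2$. Then $\sum_{h\in\mathcal H}uh^{-2}H_h\le4n/3$. So some $h$ satisfies

$$\rho EH_h\le\frac{Cn\varepsilon^2}{uJ}.$$

Define $Q'$ by making these $H_h$ cubes inactive, so that $\mathrm{TV}(Q,Q')\le\rho EH_h$. Given the side information,

$$1+\chi^2(Q'\|P_0)=\prod_{a:\,T_a<u/h^2}\Big[1+\rho^2\big((1+h^2)^{T_a}-1\big)\Big]\le\exp(n\rho^2h^2e^u).$$

Here we used $e^x-1\le xe^u$ for $0\le x\le u$. Since $e^u=\varepsilon^{-\zeta}$, the right side is $1+o(1)$ by (10). Therefore

$$\mathrm{TV}(P_0,Q)\le\frac{Cn\varepsilon^2}{\log^2(1/\varepsilon)}+o(1),$$

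which proves the lemma. $\blacksquare$

Applying Lemma C.1 with $\varepsilon=c\sqrt{\ell/n}$ gives the first term of (1) for $p=2$, for both general and one-shot tests. This completes the proof of Theorem 5.1. $\blacksquare$

## D Proof of Theorem 5.3

Constants in this appendix depend only on $\gamma$. If $\pi\in\{0,1\}$, no sign is ever produced and the test never rejects. By symmetry between the labels, assume $0<\pi\le1/2$. We first extend the three lists to infinite i.i.d. sequences. The actual run is an initial segment of the run on these sequences.

**The law of one probe.** For a cell of mass $\mu_a>0$, put

$$\eta_a=P(Z=1\mid S\in a),\qquad d_a=\eta_a(1-\pi)+\pi(1-\eta_a)\ge\pi.$$

Given the past, Step 1 chooses cell $a$ with probability $q_a$, and the signs in Step 2 are then i.i.d. with bias $\theta_a$, where

$$q_a=\frac{\mu_ad_a}{2\pi(1-\pi)},\qquad\theta_a=\frac{\eta_a-\pi}{d_a}.$$

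Every probe uses fresh points. We may thus regard the cells and sign sequences of all probes as drawn independently in advance.

Under $H_0$, every $\theta_a$ is zero. Anytime validity follows from Lemma 4.1(b) and $\sum_{r,i}w_{r,i}\le1$.

**A bound on the mutual information.** Put

$$\Delta=\sum_aq_a\theta_a^2,\qquad q=\sum_{a:\,|\theta_a|\ge1/2}q_a.$$

If $|\theta_a|<1/2$, then $\eta_a(1-\pi)\le3\pi(1-\eta_a)$, so $d_a\le4\pi$. In that case

$$\mu_a\,\mathrm{kl}(\eta_a,\pi)\le\mu_a\frac{(\eta_a-\pi)^2}{\pi(1-\pi)}=2q_ad_a\theta_a^2\le8\pi q_a\theta_a^2.$$

For every cell,

$$\mathrm{kl}(\eta_a,\pi)\le\eta_a\log\frac1\pi+(1-\eta_a)\log\frac1{1-\pi}\le2d_a\log\frac e\pi.$$

We use this second bound when $|\theta_a|\ge1/2$. Since $\mu_ad_a\le2\pi q_a$, summing over cells gives

$$I_{\mathcal P}\le8\pi\Delta+4\pi q\log(e/\pi).\tag{11}$$

**The round in which the test rejects.** Call probe $(r,i)$ *good* if its cell has $|\theta_a|\ge h_{r,i}$. This inequality holds for all $i\le2^r\theta_a^2/r$, and for all $i\le2^r$ if $|\theta_a|\ge1/2$. So the expected number of good probes in round $r$ is at least

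$$\max\{2^r\Delta/r-1,\ 2^rq\}.$$

Let $r_*$ be the first round in which this quantity is at least $\log(1/\delta)$. Then

$$2^{r_*}\le C\min\Big\{\frac{\log(e/\Delta)}\Delta,\ \frac1q\Big\}\le C\pi\,\frac{\log(e/I_{\mathcal P})}{I_{\mathcal P}}.\tag{12}$$

To verify the second inequality, note that one of the two terms in (11) is at least $I_{\mathcal P}/2$.

- If it is the first, then $\Delta\ge I_{\mathcal P}/(16\pi)\ge I_{\mathcal P}/8$, which gives (12).
- If it is the second, then $1/q\le8\pi\log(e/\pi)/I_{\mathcal P}$. Mutual information is at most the entropy of $Z$, so $I_{\mathcal P}\le\pi\log(e/\pi)\le2\sqrt\pi$. Hence $\log(e/\pi)\le C\log(e/I_{\mathcal P})$, which again gives (12).

With probability at least $1-2\delta$, round $r_*$ contains a good probe and the first such probe never fails. The test then rejects at or before this probe.

**Number of labels.** Call the production of one anchor cell or one sign an *operation*. On the event just described, the number of operations up to rejection is at most

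$$\sum_{r\le r_*}\sum_{i\le2^r}(1+W_{r,i})+\max_{r\le r_*,\,i\le2^r}D(h_{r,i},w_{r,i}),$$

where $W_{r,i}$ is the waste of probe $(r,i)$. From $h_{r,i}^{-2}\le4+2^r/(ri)$ we obtain

$$\sum_{i\le2^r}h_{r,i}^{-2}\le6\cdot2^r,\qquad D(h_{r,i},w_{r,i})\le C2^r\log(e/\alpha).$$

By Lemma 4.1(d) and Markov's inequality, rejection occurs within $T=\lceil C2^{r_*}\log(e/\alpha)\rceil$ operations with probability at least $1-3\delta$.

Given the past, an anchor cell costs at most $1/\pi$ labels in expectation, and a sign costs $2/d_a\le2/\pi$. So the first $T$ operations cost at most $2T/(\pi\delta)$ labels with probability at least $1-\delta$. By (12), this is at most $n$ when the constant in the theorem is large.

**The finite pool.** Since $M\ge n$, the anchor and reference lists suffice for $n$ queries. The working list also suffices, unless one of the first $n$ anchor points lies in a cell with fewer than $n$ working points.

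Among any $M+1$ points, at most $nK$ lie in cells containing at most $n$ of them. By exchangeability and a union bound over the anchors, the exceptional event has probability at most $n^2K/(M+1)\le\delta$. The total failure probability is at most $5\delta=\gamma$. $\blacksquare$

## E Proof of Theorem 5.4

**Part (a).** We may assume $0<nI<1$. Let $g$ be the quantile function of $G$. For $u\in[0,1)$, put $\eta_u(s)=g((s+u)\bmod1)$. Then $\eta_u(S)\sim G$ for every $u$. Let $P_0$ be the null distribution with $\eta\equiv\pi$, and define

$$H_u(s)=1-\sqrt{\pi\eta_u(s)}-\sqrt{(1-\pi)(1-\eta_u(s))}\le\tfrac12\mathrm{kl}(\eta_u(s),\pi).$$

Let $\Sigma_u$ be the sum of $H_u$ over the queried features. Under $P_0$ the queries do not depend on $u$. Also $\int_0^1H_u(s)\,du\le I/2$ for each $s$. Hence

$$\int_0^1E_0\Sigma_u\,du\le nI/2.$$

Fix $u$ and $x\in(0,1)$. Modify the test so that it stops and rejects just before any query that would raise the running sum of $H_u$ above $x$. Its power against $\eta_u$ does not decrease. Its rejection probability under $P_0$ is at most $\alpha+E_0\Sigma_u/x$.

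Given the features and the private randomness, the modified test is a decision tree. Backward induction on this tree shows that the Hellinger affinity between its two laws is at least the minimum, over paths, of the product of $1-H_u(s)$ along the path. This product is at least $1-x$. The total variation distance is therefore at most $\sqrt{1-(1-x)^2}\le\sqrt{2x}$.

It follows that the power of the original test, averaged over $u$, is at most

$$\alpha+\frac{nI}{2x}+\sqrt{2x}.$$

Taking $2x=(nI)^{2/3}$ proves (a).

**Part (b).** Apply Lemma C.1 with $d=\beta=L=1$ and $\varepsilon^2=\iota/2$. Every member of $\mathcal F_2(\varepsilon)$ has $I\ge2\varepsilon^2=\iota$. $\blacksquare$

Neither family of alternatives depends on $N$. Given any sequence of tests indexed by $N$, the same bounds therefore hold for the lower limit of the power at one fixed alternative. This follows from Fatou's lemma in (a), and from the finiteness of the family in (b). The lower bounds thus also apply in the large-pool limit of Section 5.3.
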